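# A characterization of the proximity functions of polyhedral split feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for the split feasibility problem use the operator $A$ and the target set $Q$ through the proximity function $f(x)=\frac12\|Ax-P_QAx\|^2$. In this paper, we determine which functions arise when $Q$ is a polyhedron in a space of unrestricted dimension. A nonnegative function on $\mathbb R^n$ arises if and only if it is differentiable, is piecewise linear-quadratic and has a convex square root. Moreover, $\|A\|^2$ can be any number larger than the Lipschitz constant of $\nabla f$. The proof also shows that every strictly convex piecewise linear-quadratic function is, up to an additive constant, the value function of a parametric least-norm problem with linear constraints. An example on $\mathbb R^3$, based on an irrational rotation, shows that convexity alone does not suffice for this, that the Lipschitz constant need not be attained by $\|A\|^2$, and that the number of inequalities defining $Q$ has no bound in terms of $n$ and the number of pieces of $f$.

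**Keywords:** split feasibility problem; proximity function; piecewise linear-quadratic function; parametric quadratic program; piecewise isometry; projection

## 1 Introduction

The split feasibility problem (SFP) goes back to Censor and Elfving [1]. Its data are nonempty closed convex sets $C$ and $Q$ in real Hilbert spaces $H_1$ and $H_2$ and a bounded linear operator $A:H_1\to H_2$. One looks for a point $x$ such that

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

The CQ algorithm [2] and its regularized versions [3] treat the second constraint by means of the proximity function and its gradient,

$$f(x)=\tfrac12\|Ax-P_QAx\|^2,\qquad \nabla f=A^*(I-P_Q)A. \tag{1.2}$$

Deng, Chen and Dong [4] build viscosity iterations from (1.2), from its Tikhonov regularization and from its multiple-set analogue [5]. In their schemes, $A$ and the target sets enter only through a gradient and a Lipschitz bound such as $\|A\|^2$. This raises an inverse question. *Which functions, with which Lipschitz bounds, come from problems described by finitely many linear inequalities?*

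Three conditions are evidently necessary: $f$ is differentiable, $f$ is piecewise linear-quadratic, and $\sqrt f$ is convex. The difficulty in the converse is to keep the number of inequalities finite. The natural candidates for $Q$ are epigraphs of square roots, which are curved, and polyhedral approximation does not reproduce $f$ exactly.

Two lines of earlier work are close to this question. The first describes classes of operators. Proximity operators were characterized by Moreau [6], and projections by Zarantonello [7] and by Bauschke, Bui and Wang [8]. Combettes [9] studies compositions of a proximity operator with a linear operator and its adjoint. These works do not decide when a polyhedral representation exists.

The second line is parametric programming. The value function of a convex parametric quadratic program is convex and piecewise linear-quadratic [10, 11]. Following a question in [12], Hempel, Goulart and Lygeros [13] and Nguyen *et al.* [14] showed how to recover a prescribed continuous piecewise affine map from the *minimizer* of a parametric linear or quadratic program. Their constructions leave the optimal value free. Our question prescribes the *value*, and we know of no earlier solution of that problem.

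The purpose of this paper is to prove the following results.

- On $\mathbb R^n$, the three necessary conditions are sufficient, if the dimension of $H_2$ is unrestricted. One may take for $\|A\|^2$ any number larger than the Lipschitz constant of $\nabla f$ (Theorem 3.4).
- Every strictly convex piecewise linear-quadratic function is, up to a constant, the value function of a parametric least-norm problem over a polyhedron (Theorem 3.3).
- A certain convex function on $\mathbb R^3$ with four quadratic pieces is not the value function of any jointly convex quadratic program. It shows that the Lipschitz constant need not be attained, and that the size of $Q$ cannot be bounded by the number of pieces of $f$ (Theorem 3.7).

Section 4 carries the characterization over to the multiple-set problem in Hilbert spaces.

The main external tool is the folding theorem of Zalgaller and Krat. It writes a piecewise positive definite quadratic form as the squared norm of a piecewise linear map. We need more, namely a map that still minimizes the norm after its graph is replaced by its convex hull. Lemma 3.1 constructs such a map. It borrows two general ideas: passing through strictly short maps, as in Nash [15], and averaging over partitions whose boundaries rarely come near a given point, as in Lee and Naor [16].

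## 2 Preliminaries

We write $P_Y$ for the projection onto a closed convex set $Y$ and $d_Y$ for the distance to it. The polar of a cone $K$ is $K^\circ$, and the Fenchel conjugate of $g$ is $g^*$. Convex functions take the value $+\infty$ outside their domains, and $\min\emptyset=+\infty$. The least Lipschitz constant of $\nabla f$ is $L(f)$. The embedding $x\mapsto(x,0)$ of $\mathbb R^n$ into $\mathbb R^n\times\mathbb R^N$ is denoted by $\iota$.

A *polyhedron* is a nonempty intersection of finitely many closed half-spaces, the whole space included. It is *solid* if it has an interior point.

**Definition 2.1** Let $X\subset\mathbb R^n$.

- (i) A map on $X$ is *piecewise affine* if $X$ is a finite union of polyhedra, called pieces, on each of which the map is affine. It is *piecewise linear* (PL) if the pieces are cones and the map is linear on each of them.
- (ii) A function on $X$ is *piecewise linear-quadratic* (PLQ) if $X$ is a finite union of polyhedra on each of which it is a polynomial of degree at most two. It is *conic* if the pieces are cones and the polynomials are quadratic forms.
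- (iii) A statement holds at *generic* points if it holds outside some finite union of hyperplanes.

All these maps and functions are continuous on $X$. PL maps are positively homogeneous, and they are preserved by sums, compositions, maxima and minima. A PLQ function that is positively homogeneous of degree two is conic, as one sees from the pieces containing the origin. In the conic setting, the exceptional hyperplanes in (iii) pass through the origin.

**Proposition 2.2** (Standard facts; see [10, 17])

- (i) *A map on a polyhedron whose graph is a union of $k$ polyhedra is Lipschitz and piecewise affine with at most $k$ pieces. If these polyhedra are cones, the map is PL. Every real PL function on $\mathbb R^n$ is a difference of the support functions of two polytopes.*
- (ii) *A convex PLQ function has a subgradient at every point of its domain, and its conjugate is PLQ.*
- (iii) *If $f:\mathbb R^n\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz, $L>0$, then $f^*-\frac1{2L}\|\cdot\|^2$ is convex.*
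- (iv) *For a polyhedron $Y\subset\mathbb R^N$, the function*
$$z\mapsto\max_{y\in Y}\{\langle z,y\rangle-\tfrac12\|y\|^2\}=\tfrac12\|z\|^2-\tfrac12d_Y^2(z)$$
*is differentiable and PLQ, with gradient $P_Y$. If $Y$ is a cone, it equals $\frac12d^2_{Y^\circ}$.*

**Remark 2.3** Suppose that $Q\subset H_2$ is defined by $m$ linear inequalities whose normals span $W$. Then $d_Q=d_{Q\cap W}\circ P_W$. Hence in (1.2) we may take $H_2=\mathbb R^m$ without increasing $m$ or $\|A\|$.

**Remark 2.4** Let $e:\mathbb R^n\to\mathbb R$ be differentiable and PLQ. Then $\nabla e$ is piecewise affine. The function
$$\hat e(x,s)=s^2e(x/s),\qquad s>0,$$
has a continuous gradient given by finitely many linear maps, so this gradient is Lipschitz. Thus $\hat e$ extends to a conic PLQ function on the half-space $s\ge0$, continuously differentiable up to the boundary, and $\nabla\hat e$ is PL there.

**Lemma 2.5** *Let $g$ be a convex PLQ function on a solid polyhedron.*

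- (i) *If $q$ is a quadratic polynomial and $\nabla^2(g+q)\succeq0$ at generic points, then $g+q$ is convex. In particular, $g$ is strongly convex if $\nabla^2g\succ0$ at generic points, and hence if $g$ is strictly convex.*
- (ii) *If $g$ is strictly convex, then for all large $\mu$ the function $\sqrt{g+\mu}$ is convex and Lipschitz, and the form $s^2(g_i(v/s)+\mu)$ in $(v,s)$ is positive definite for the polynomial $g_i$ of each solid piece.*

*Proof* The solid pieces cover the domain. Along a segment, $g+q$ is piecewise convex, and its derivative has the same nonnegative jumps as that of $g$. This proves (i).

In (ii), each $g_i$ has a positive definite Hessian. Choose $\mu$ so that $\min_{\mathbb R^n}g_i+\mu>0$ for all $i$. The homogenized forms are then positive definite, and $\sqrt{g_i+\mu}$ is the norm of an affine map. The argument along segments applies again. $\square$

**Lemma 2.6** *Let $Y\subset\mathbb R^n\times\mathbb R^N\times\mathbb R$ be defined by $m$ linear inequalities. Suppose that $\min\{\frac12\|y\|^2+t:(v,y,t)\in Y\}$ is attained for every $v\in\mathbb R^n$. Then the minimizer is unique and is piecewise affine in $v$, with at most $2^m$ pieces.*

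*Proof* Strict convexity determines $y$, and the optimal value then determines $t$. For each subset of the inequalities, consider the points of $Y$ at which these inequalities are active and $-(y,1)$ lies in the cone generated by the $(y,t)$-parts of their normals. These sets are polyhedral. By the optimality conditions, their union is the graph of the minimizer. Apply Proposition 2.2(i). $\square$

**Lemma 2.7** (Folding theorem; Zalgaller [18] in low dimensions, Krat [19] in general; see also [20]) *Let each simplex of a finite connected simplicial complex carry a nondegenerate Euclidean metric, and let these metrics agree on common faces. Then there is a continuous map of the complex into some $\mathbb R^N$ that is affine and distance preserving on each simplex of a finite subdivision.*

**Lemma 2.8** *Let $X$ be a finite union of solid polyhedral cones, and let $g$ be a conic PLQ function on $X$ with $\nabla^2g\succ0$ at generic points. Then $g=\frac12\|z\|^2$ for some PL map $z$ on $X$.*

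*Proof* Subdivide $X$ into a fan of solid simplicial cones on which $g$ is a quadratic form. In each cone take the simplex spanned by $0$ and the unit generators, with the metric given by the form $2g$. Two such forms agree on the span of a common face of their cones, so the metrics are compatible.

Let $Z$ be given by Lemma 2.7, translated so that $Z(0)=0$. Near $0$, the map $Z$ agrees with a PL map $z$ and satisfies $\|Z\|^2=2g$. Homogeneity gives the result. $\square$

**Lemma 2.9** *Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, where $N\ge1$, and let $\delta>0$. There is a nonexpansive PL map $\Phi_\delta:\mathbb R^{N+1}\to\mathbb R^{N+1}$ such that*
$$\|\Phi_\delta y\|=\|y\|,\qquad \big\|\Phi_\delta y-\|y\|e_0\big\|\le\delta\|y\|.$$

*Proof* Let $k\ge2$. For $j=1,\dots,N$ in turn, fold the $(e_0,e_j)$-plane onto the sector $0\le\theta\le\pi/k$ by the dihedral group of order $2k$, keeping the other coordinates fixed. Each fold is PL, nonexpansive and norm preserving. At the end, coordinate $0$ is nonnegative and all the others lie in $[0,\pi\|y\|/k]$. Take $k$ large. $\square$

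## 3 Main results

In this section, we first construct the polyhedra and then show the limits of the construction.

Let $y$ be a PL map and $g$ a PLQ function, both defined on a segment $[u,w]$. Put $\gamma(t)=y(u+t(w-u))$ and $\varphi(t)=g(u+t(w-u))$, and define

$$
\begin{aligned}
R_y(u,w)&=\langle\gamma(0),\gamma(1)-\gamma(0)-\gamma'(0+)\rangle, &
V_y(u,w)&=\tfrac12\int_0^1\|\gamma'\|^2\,dt-\tfrac12\|\gamma(1)-\gamma(0)\|^2,\\
D_g(u,w)&=\varphi(1)-\varphi(0)-\varphi'(0+), &
J_g(u,w)&=\tfrac12\int_0^1\varphi''\,dt-D_g(u,w).
\end{aligned}
$$

Here $\varphi''$ is the pointwise second derivative, which exists at all but finitely many points. The quantity $V_y$ is half the variance of $\gamma'$. Thus it is nonnegative, $V_{ty}=t^2V_y$, and $V_{(y_1,y_2)}=V_{y_1}+V_{y_2}$. The quantity $J_g$ is linear in $g$ and vanishes when $g$ is a quadratic polynomial.

If $g=\frac12\|y\|^2$ on $[u,w]$, then $\varphi''=\|\gamma'\|^2$, and expanding the squares gives

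$$R_y(u,w)=D_g(u,w)-\tfrac12\|y(w)-y(u)\|^2=V_y(u,w)-J_g(u,w). \tag{3.1}$$

In particular, replacing $y$ by $\Phi_\delta\circ y$ decreases neither $R_y$ nor $V_y$.

At a generic point $u$, the derivative $y'(u)$ exists and satisfies $y'(u)u=y(u)$. Therefore

$$R_y(u,w)=\langle y(u),\,y(w)-y'(u)w\rangle. \tag{3.2}$$

This expression is positively homogeneous in $u$ and in $w$ separately.

The next lemma will be applied to a single cone, but the induction needs a family of cones.

**Lemma 3.1** *Let $\mathcal K$ be a finite family of solid polyhedral cones in $\mathbb R^n$ with union $X$. Let $g$ be a conic PLQ function on $X$ that is strongly convex on each $K\in\mathcal K$. Then there is a PL map $y$ on $X$ with $g=\frac12\|y\|^2$ such that*

$$R_y(u,w)\ge0\quad\text{for all }K\in\mathcal K,\text{ generic }u\in K\text{ and all }w\in K. \tag{3.3}$$

*Proof* Note that $g>0$ on $X\setminus\{0\}$. We use induction on $n$. For $n=1$, the function $y=\sqrt{2g}$ is PL, nonnegative and convex, so (3.3) holds. Let $n\ge2$. The argument has five steps.

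**Step 1.** We show that every unit vector $p\in X$ has an open neighborhood $U_p$ and a PL map $y_p$ such that $g=\frac12\|y_p\|^2$ on $X\cap U_p$ and (3.3) holds for $u,w\in K\cap U_p$.

Subdivide $X$ into solid polyhedral cones $\sigma$ such that each $K$ is a union of some of them and $g(v)=\frac12\langle B_\sigma v,v\rangle$ on $\sigma$, with $B_\sigma$ symmetric. If $p\in\sigma$, the tangent cone of $\sigma$ at $p$ is $\sigma+\mathbb Rp$. Let $X_p$ be the union of these tangent cones. For small $v\in X_p$ we have

$$g(p+v)=g(p)+\sqrt{2g(p)}\,\ell(v)+q(v), \tag{3.4}$$

where, on $\sigma+\mathbb Rp$,
$$\ell(v)=\ell_\sigma(v):=\frac{\langle B_\sigma p,v\rangle}{\sqrt{2g(p)}},\qquad q(v)=\tfrac12\langle B_\sigma v,v\rangle .$$
By (3.4), the functions $\ell$ and $q$ are well defined on $X_p$. Also, $q=g$ near $p$. Let $\pi$ be the orthogonal projection onto $p^\perp$. Completing the square gives
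$$q(v)=\tfrac12\ell(v)^2+\bar q(\pi v),\qquad \bar q(\pi v):=\min_{t\in\mathbb R}q(v+tp).$$
Thus $\bar q$ is a conic PLQ function on $\pi X_p$.

Let $p\in\sigma\subset K$. On $K+\mathbb Rp$, the function $\ell$ is a positive multiple of a directional derivative of a convex function. It is therefore convex, and $\ell\ge\ell_\sigma$ there. Hence
$$K_\sigma=\{v\in K+\mathbb Rp:\ell(v)=\ell_\sigma(v)\}$$
is a solid polyhedral cone containing $\sigma+\mathbb Rp$. By (3.4) and homogeneity, $q$ is strongly convex on $K_\sigma$. Partial minimization shows that $\bar q$ is strongly convex on $\pi K_\sigma$.

Apply the induction hypothesis to $\bar q$ and the family of all the cones $\pi K_\sigma$. It gives a PL map $\bar y$. Put $y_p=(\ell,\bar y\circ\pi)$, so that $\frac12\|y_p\|^2=q$. For generic $u\in\sigma$ and all $w\in K+\mathbb Rp$,

$$R_{y_p}(u,w)=\ell(u)\big(\ell(w)-\ell_\sigma(w)\big)+\big\langle\bar y(\pi u),\,\bar y(\pi w)-\bar y'(\pi u)\pi w\big\rangle. \tag{3.5}$$

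Split $K+\mathbb Rp$ into finitely many polyhedral cones on which $y_p$ is linear. On each of them (3.5) is linear in $w$. It is thus enough to check its sign on a finite set of generators, chosen independently of $u$.

If a generator $w$ belongs to $K_\sigma$, the first term of (3.5) vanishes and the second is nonnegative by induction. Otherwise, as $u\to p$, the first term has a positive limit. The second tends to zero, because $\bar y(\pi u)\to0$ and $\bar y'$ takes finitely many values. So (3.5) is nonnegative for generic $u$ near $p$. Choose $U_p$ small enough for all pairs $(K,\sigma)$ and disjoint from the cones $\sigma$ that do not contain $p$.

**Step 2.** We apply Step 1 to a modified function, in order to leave room for gluing.

Choose $c,M>0$ such that $g-\frac c2\|\cdot\|^2$ is convex on each $K$ and $\nabla^2g\preceq MI$ at generic points. Put
$$\kappa=\frac c{4M},\qquad \tilde g=(1+\kappa)g-\frac c4\|\cdot\|^2.$$
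Then $\tilde g$ satisfies the hypotheses of the lemma, and

$$\nabla^2\tilde g\preceq\nabla^2g-\tfrac c4I,\qquad J_{\tilde g}=(1+\kappa)J_g. \tag{3.6}$$

Apply Step 1 to $\tilde g$. Cover the unit vectors of $X$ by finitely many of the neighborhoods, and let $r>0$ be smaller than a Lebesgue number of this cover. Call a polyhedral cone $\Omega$ *thin* if its unit vectors form a set of diameter at most $r$. By homogeneity, (3.1) and (3.6), for every thin cone one of our finitely many maps, denoted by $y_\Omega$, satisfies

$$\tfrac12\|y_\Omega\|^2=\tilde g\ \text{ on }X\cap\Omega,\qquad V_{y_\Omega}(u,w)\ge(1+\kappa)\max\{J_g(u,w),0\} \tag{3.7}$$

for all $K\in\mathcal K$, generic $u\in K\cap\Omega$ and all $w\in K\cap\Omega$.

By Lemma 2.8, there is also a PL map $y_*$ on all of $X$ with $\frac12\|y_*\|^2=\tilde g$. After adding zero coordinates, all these maps take values in one space $\mathbb R^{N+1}$ with $N\ge1$.

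**Step 3.** We choose several partitions of $\mathbb R^n$ into thin cones.

Fix an integer $m$ with $(m-n+1)(1+\kappa)\ge m$. Choose disjoint finite sets $\mathcal A_1,\dots,\mathcal A_m$ of unit vectors, each $r/2$-dense in the unit sphere, such that any $n$ vectors of their union are linearly independent.

The hyperplanes $a^\perp$, $a\in\mathcal A_k$, cut $\mathbb R^n$ into closed cones, which we call $k$-chambers. These are thin. Indeed, unit vectors $u,w$ with $\|u-w\|>r$ are strictly separated by $a^\perp$ whenever $a$ is within $r/2$ of $(u-w)/\|u-w\|$.

The function $\psi_k(v)=\min_{a\in\mathcal A_k}|\langle a,v\rangle|$ is PL and 1-Lipschitz, and it vanishes exactly on the boundaries of the $k$-chambers. At a nonzero point, at most $n-1$ of the $\psi_k$ vanish. By compactness, the $n$th smallest of the numbers $\psi_k(u)$ is at least $3\rho\|u\|$ for some fixed $\rho\in(0,1)$. Consequently, for each $u\ne0$ there are at least $m-n+1$ indices $k$ such that

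$$\psi_k(v)\ge\rho\|v\|>0\quad\text{whenever }\|v-u\|\le\rho\|u\|. \tag{3.8}$$

**Step 4.** We glue the local maps and obtain (3.3) for nearby points.

Choose $\eta>0$ with $4\eta\sqrt{M(N+1)}+4\eta^2(N+1)\le c/8$, and put $\delta=\eta\rho/(2\sqrt M)$. Compose $y_*$ and all the $y_\Omega$ with $\Phi_\delta$, keeping their names. This preserves (3.7). We denote coordinates by superscripts and put $\nu=\sqrt{2\tilde g}$.

Each of these maps $y$, on $X$ or on $X\cap\Omega$ respectively, satisfies $\|y-\nu e_0\|\le\delta\nu$, where $\nu(v)\le\sqrt M\|v\|$. At generic points, $(y')^*y'=\nabla^2\tilde g$ and $\nabla\nu=(y')^*y/\nu$. Hence $\|y'\|\le\sqrt M$ and $\|\nabla y^0-\nabla\nu\|\le\delta\sqrt M$. With $\lambda=y_*^0$, it follows that on $X\cap\Omega$

$$\|y_\Omega(v)-\lambda(v)e_0\|\le\eta\rho\|v\|,\qquad \|\nabla y_\Omega^0-\nabla\lambda\|\le\eta, \tag{3.9}$$

the second inequality holding at generic points.

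For $t\ge0$, let $\operatorname{clip}_t$ truncate every coordinate to $[-t,t]$. On $X\cap\Omega$, for each $k$-chamber $\Omega$, define
$$z_k(v)=\lambda(v)e_0+\operatorname{clip}_{\eta\psi_k(v)}\big(y_\Omega(v)-\lambda(v)e_0\big).$$
On chamber boundaries this equals $\lambda(v)e_0$, so $z_k$ is a well-defined PL map on $X$. By (3.9), $z_k(v)=y_\Omega(v)$ whenever $\psi_k(v)\ge\rho\|v\|$.

At a generic point, $\nabla z_k^j$ equals $\nabla y_\Omega^j$ or $\pm\eta\nabla\psi_k$ for $j\ge1$. Similarly, $\nabla z_k^0$ equals $\nabla y_\Omega^0$ or $\nabla\lambda\pm\eta\nabla\psi_k$. In every case, for all $\xi\in\mathbb R^n$,
$$|\langle\nabla z_k^j,\xi\rangle|\le|\langle\nabla y_\Omega^j,\xi\rangle|+2\eta\|\xi\|.$$
The choice of $\eta$ and (3.6) now give
$$\|z_k'\xi\|^2\le\langle\nabla^2\tilde g\,\xi,\xi\rangle+\tfrac c8\|\xi\|^2\le\langle\nabla^2g\,\xi,\xi\rangle-\tfrac c8\|\xi\|^2.$$
Therefore Lemma 2.8 applies to $g-\frac1{2m}\sum_{k=1}^m\|z_k\|^2$ and writes it as $\frac12\|z_0\|^2$. The PL map
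$$z=\big(z_0,\ m^{-1/2}z_1,\ \dots,\ m^{-1/2}z_m\big)$$
satisfies $\frac12\|z\|^2=g$.

Let $u\in K$ be generic, and let $w\in K$ satisfy $\|w-u\|\le\rho\|u\|$. For each index $k$ in (3.8), the segment $[u,w]$ lies in one $k$-chamber $\Omega$, and $z_k=y_\Omega$ on it. The remaining components of $z$ contribute nonnegative amounts to $V_z$. By (3.7),
$$V_z(u,w)\ge\frac{m-n+1}m(1+\kappa)\max\{J_g(u,w),0\}\ge J_g(u,w).$$
By (3.1), $R_z(u,w)\ge0$.

**Step 5.** We fold once more to handle distant points.

Put $y=\Phi_{\delta'}\circ z$ with $\delta'=\frac\rho2\sqrt{c/M}$. Then $\frac12\|y\|^2=g$. By (3.2), it suffices to prove (3.3) when $2g(u)=2g(w)=1$.

If $\|w-u\|\le\rho\|u\|$, then $R_y(u,w)\ge R_z(u,w)\ge0$. Otherwise, since $\|u\|^2\ge1/M$ and both $y(u)$ and $y(w)$ lie within $\delta'$ of $e_0$,
$$D_g(u,w)\ge\frac c2\|w-u\|^2\ge\frac{c\rho^2}{2M}=2\delta'^2\ge\frac12\|y(w)-y(u)\|^2.$$
Again (3.1) gives $R_y(u,w)\ge0$. $\square$

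**Lemma 3.2** *Let $g$ be a strongly convex conic PLQ function on a polyhedral cone in $\mathbb R^n$. There is a polyhedral cone $Y\subset\mathbb R^n\times\mathbb R^N$ such that*
$$g(v)=\min\{\tfrac12\|z\|^2:(v,z)\in Y\}\qquad\text{for all }v\in\mathbb R^n.$$

*Proof* The case of domain $\{0\}$ is trivial. Otherwise, work in the span of the domain and take $y$ from Lemma 3.1. Let $Y$ be the convex cone generated by the graph of $y$. It is finitely generated, hence polyhedral, and it projects onto the domain of $g$.

Let $(u,z)=\sum_i(w_i,y(w_i))\in Y$ with $u$ generic. By (3.2) and (3.3),
$$\langle y(u),z\rangle\ge\sum_i\langle y(u),y'(u)w_i\rangle=\|y(u)\|^2.$$
Thus $\|z\|\ge\|y(u)\|$. For an arbitrary point of $Y$, add $t(w,y(w))$ with $w$ generic and let $t\downarrow0$ to obtain the same inequality. Hence $y(u)$ is a minimizer for every $u$ in the domain. $\square$

**Theorem 3.3** *Let $g$ be a strictly convex PLQ function on a polyhedron $P\subset\mathbb R^n$. There are an integer $N$, a polyhedron $Y\subset\mathbb R^n\times\mathbb R^N$ and a constant $\mu$ such that*
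$$g(v)+\mu=\min\{\tfrac12\|z\|^2:(v,z)\in Y\}\qquad\text{for all }v\in\mathbb R^n.$$

*Proof* Passing to the affine hull, we may assume that $P$ is solid. Take $\mu$ from Lemma 2.5(ii), and put $\nu=\sqrt{g+\mu}$. For each solid piece $P_i$, define $G$ on the closed cone generated by $P_i\times\{1\}$ to be the form $s^2(g_i(v/s)+\mu)$.

These definitions agree for $s>0$. They also agree for $s=0$. Indeed, $\sqrt{G(v,0)}=\lim_{t\to\infty}\nu(v_i+tv)/t$ for $v_i\in P_i$, and this limit does not depend on $i$ because $\nu$ is Lipschitz.

For $s>0$, the function $\sqrt G$ is the perspective $s\,\nu(v/s)$ of a convex function. Hence $G$ is convex, and it is strongly convex by Lemma 2.5(i). Apply Lemma 3.2 to $G$ and set $s=1$. $\square$

We now answer the question of the introduction. Here no constant may be added, and the homogenized problem can be degenerate in one direction. Steps 1 and 2 of the proof deal with this degeneracy.

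**Theorem 3.4** *For $f:\mathbb R^n\to[0,\infty)$, the following are equivalent.*

- (a) *There are a real Hilbert space $H_2$, a polyhedron $Q\subset H_2$ and a linear map $A:\mathbb R^n\to H_2$ such that $f(x)=\frac12\|Ax-P_QAx\|^2$ for all $x$.*
- (b) *The function $f$ is differentiable and PLQ, and $\sqrt f$ is convex.*

*If these conditions hold, then for every $L'>L(f)$ one can take $H_2=\mathbb R^n\times\mathbb R^N$ for some $N$, and $A=\sqrt{L'}\,\iota$.*

*Proof* Condition (a) implies (b) by Remark 2.3, Proposition 2.2(iv) and the convexity of $d_Q$. Assume (b), and fix $L$ with $L(f)<L<L'$.

**Step 1.** We homogenize $f$ and locate the degeneracy of the conjugate.

Let $F=\hat f$ on $\Pi=\mathbb R^n\times[0,\infty)$, as in Remark 2.4, and let $F=+\infty$ elsewhere. Since $\sqrt F$ is the perspective of $\sqrt f$, the function $F$ is convex. Let $T=\nabla F$, a PL map on $\Pi$. Then

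$$\partial F(x,s)=\{T(x,s)\}\quad(s>0),\qquad \partial F(x,0)=\{T(x,0)-(0,t):t\ge0\}. \tag{3.10}$$

Put $G=F^*$ and $F_0=F(\cdot,0)$. By Proposition 2.2(ii), $G$ is conic PLQ, $\operatorname{dom}G$ is the range of $\partial F$, and the polyhedral cone $W=\operatorname{dom}F_0^*$ is the range of $\nabla F_0$. Moreover,
$$G(v,b)=\sup_{s\ge0}\{sb+F(\cdot,s)^*(v)\}\ge F_0^*(v).$$
Each $F(\cdot,s)$ has an $L$-Lipschitz gradient. By Proposition 2.2(iii),

$$G(v,b)-\tfrac1{2L}\|v\|^2\ \text{ is convex}. \tag{3.11}$$

Suppose that $T(x,0)=(v,\beta)$. Then $F_0^*(v)=\langle x,v\rangle-F(x,0)$, so
$$G(v,b)=F_0^*(v)\iff(v,b)\in\partial F(x,0)\iff b\le\beta.$$
Thus $\beta=\beta(v)$ depends only on $v\in W$. Its graph is $T(\mathbb R^n\times\{0\})$, so $\beta$ is PL. Extend it to $\mathbb R^n$ by composing with $P_W$. We claim that

$$T(\Pi)=\{(v,b)\in\operatorname{dom}G:b\ge\beta(v)\}. \tag{3.12}$$

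If $(v,b)=T(x,0)$, then $b=\beta(v)$. If $(v,b)=T(x,s)$ with $s>0$, then $G(v,b+t)\ge G(v,b)+st>F_0^*(v)$ for every $t>0$, so $b\ge\beta(v)$. By (3.10), all remaining points of $\operatorname{dom}G$ satisfy $b<\beta(v)$. This proves (3.12).

The function $G$ is not affine on any nontrivial segment in $T(\Pi)$. Indeed, such a segment has a nontrivial subsegment in $B\sigma$, where $\sigma$ is a solid cone on which $T$ equals a symmetric matrix $B\succeq0$. For $\zeta\in\sigma$ we have $G(B\zeta)=\frac12\langle B\zeta,\zeta\rangle$, and $\langle B\xi,\xi\rangle>0$ whenever $B\xi\ne0$.

**Step 2.** We construct a conic PLQ function $\Psi\ge0$ on $\mathbb R^n\times\mathbb R$ and a number $k>0$ with two properties:

- $\Psi=0$ on $\{b\ge\beta(v)\}$;
- $\Psi+\frac k2\|v\|^2$ is convex, and is strongly convex near each point of $\{b<\beta(v)\}$.

Write $\beta$ as the support function of a polytope $P_1$ minus that of a polytope $P_2$. Put
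$$e_i(v)=\max_{p\in P_i}\{\langle p,v\rangle-\tfrac12\|p\|^2\},\qquad S=\hat e_1-\hat e_2.$$
Since $e_1-e_2-\beta$ is bounded, $S(v,s)=s\beta(v)+O(s^2)$. By Remark 2.4, $\nabla S$ is PL on $\Pi$. Let $\Lambda>0$ be a Lipschitz constant for it, and define
$$\Psi(v,b)=\max_{s\ge0}\{S(v,s)-\Lambda s^2-sb\}.$$
Taking $s=0$ shows that $\Psi\ge0$.

The function $s\mapsto\partial_sS(v,s)-2\Lambda s$ starts at $\beta(v)$ and has slopes in $[-3\Lambda,-\Lambda]$. Hence the maximizer $s(v,b)$ is unique. It equals $0$ if $b\ge\beta(v)$, which gives the first property. Otherwise it solves $\partial_sS(v,s)-2\Lambda s=b$. Its graph is a finite union of polyhedral cones, so it is PL.

Differentiating a maximum with a unique maximizer gives
$$\nabla\Psi(v,b)=\big(\nabla_vS(v,s(v,b)),\,-s(v,b)\big).$$
Thus $\Psi$ is continuously differentiable and conic PLQ, and $\partial_b^2\Psi\ge1/(3\Lambda)$ at generic points of $\{b<\beta(v)\}$. Only finitely many Hessians occur. For large $k$, the Hessian of $\Psi+\frac k2\|v\|^2$ is therefore positive definite at these points and positive semidefinite at all other generic points. As the function is continuously differentiable, the second property follows.

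**Step 3.** We construct $Q$.

Choose $\varepsilon>0$ with $\theta:=L(1/L'+\varepsilon k)<1$. Then
$$G+\varepsilon\Psi-\frac{\|v\|^2}{2L'}=\theta\Big(G-\frac{\|v\|^2}{2L}\Big)+(1-\theta)G+\varepsilon\Big(\Psi+\frac k2\|v\|^2\Big).$$
All three terms on the right are convex. By (3.12), a nontrivial segment in $\operatorname{dom}G$ either lies in $T(\Pi)$ or meets $\{b<\beta(v)\}$. Accordingly, the second or the third term is not affine on it. The left side is therefore strictly convex, and hence strongly convex by Lemma 2.5(i), applied in the span of its domain. It remains strongly convex after subtracting $\frac12\tau^2b^2$ for a small $\tau>0$.

Apply Lemma 3.2 to the resulting function and rescale the coordinates $v$ and $b$. We obtain a polyhedral cone $Y$ such that
$$(G+\varepsilon\Psi)(v,b)=\min\big\{\tfrac12\|\zeta\|^2:\zeta=(v/\sqrt{L'},\,\tau b,\,z)\in Y\big\}.$$
By Proposition 2.2(iv),
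$$(G+\varepsilon\Psi)^*(x,1)=\tfrac12d_{Y^\circ}^2\big(\sqrt{L'}\,x,\ 1/\tau,\ 0\big).$$

The supremum defining $G^*(x,1)=f(x)$ is attained at $T(x,1)$, where $\Psi$ vanishes. Since $\Psi\ge0$, the left side above equals $f(x)$. Take $Q=Y^\circ-(0,1/\tau,0)$. $\square$

Next, we show that Theorems 3.3 and 3.4 are sharp.

**Example 3.5** Identify $\mathbb R^3$ with $E=\{v\in\mathbb R^4:\sum_iv_i=0\}$. Fix $a,b>0$ such that $a+b<\pi/2$ and $a/b$ is irrational. Define a symmetric array by
$$d_{ii}=0,\qquad d_{12}=d_{34}=a,\qquad d_{14}=d_{23}=b,\qquad d_{13}=d_{24}=a+b.$$
For $v\in E$, put
$$\lambda_i=v_i-\min_jv_j,\qquad h(v)=\frac12\sum_{i,j=1}^4\lambda_i\lambda_j\cos d_{ij}.$$

Let $p_i$ be the projection of the $i$th basis vector onto $E$, so that $v=\sum_i\lambda_ip_i$. The space $E$ is the union of the four cones generated by $p_i,p_j,p_k$, where $ijk$ is $123$, $143$, $214$ or $234$. For each of these triples, $d_{ij}+d_{jk}=d_{ik}=a+b$. On the corresponding cone we therefore have

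$$h=\tfrac12|\zeta_{ijk}|^2,\qquad \zeta_{ijk}(v)=\lambda_i+\lambda_je^{\mathrm id_{ij}}+\lambda_ke^{\mathrm i(a+b)}\in\mathbb C. \tag{3.13}$$

Thus $h$ is conic PLQ with four convex pieces. All rows of $(\cos d_{ij})$ have the same sum $r>0$, so

$$h(v)=\frac12\sum_{i,j}v_iv_j\cos d_{ij}+2r\big(\max_i(-v_i)\big)^2. \tag{3.14}$$

The last term is convex on $E$. By Lemma 2.5(i), $h$ is convex.

The next proof ends with the two-period argument of Fine and Wilf [21].

**Lemma 3.6** *There is no map $y:E\to\mathbb R^N$ that is piecewise affine on every segment and satisfies $\frac12\|y\|^2=h$.*

*Proof* Suppose that $y$ is such a map. Along a ray, $\|y(tv)\|^2=2t^2h(v)$. Each affine piece of $t\mapsto y(tv)$ therefore has zero constant term, and continuity shows that $y$ is positively homogeneous. A piecewise affine path of constant norm is constant. Hence, within each cone of (3.13), $y$ is constant on the fibers of $\zeta_{ijk}$.

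It follows that, on this cone minus the origin,
$$y=|\zeta_{ijk}|\,\omega_{ijk}(\arg\zeta_{ijk})$$
for some function $\omega_{ijk}$ on $[0,a+b]$. This function is determined by the values of $y$ on $[p_i,p_k]$, so it is continuous and does not depend on $j$. Put $\omega=\omega_{123}=\omega_{143}$ and $\chi=\omega_{214}=\omega_{234}$. Comparing the formulas on $[p_1,p_2]$, $[p_1,p_4]$, $[p_2,p_3]$ and $[p_4,p_3]$ gives, in this order,

$$
\begin{aligned}
\omega(t)&=\chi(a-t) &&(0\le t\le a), &\qquad \omega(t)&=\chi(a+t) &&(0\le t\le b),\\
\omega(a+t)&=\chi(t) &&(0\le t\le b), & \omega(b+t)&=\chi(a+b-t) &&(0\le t\le a).
\end{aligned}
$$

Extend $\omega$ to an even function on $[-a-b,a+b]$. The first row says that $\chi(t)=\omega(t-a)$. The second row then gives
$$\omega(t+a)=\omega(t-a)\quad(|t|\le b),\qquad \omega(t+b)=\omega(t-b)\quad(|t|\le a).$$
So $\omega$ is invariant under rotation by $2a$ on the circle of length $2(a+b)$. This rotation is irrational, and hence $\omega$ is a constant unit vector.

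On $[p_1,p_3]$, the map $y$ is now this vector multiplied by $|1-t+te^{\mathrm i(a+b)}|$. That function of $t$ is strictly convex, so $y$ is not piecewise affine on the segment. This is a contradiction. $\square$

**Theorem 3.7** *Let $h$ be the convex function of Example 3.5.*

- (i) *There is no polyhedron $Y\subset E\times\mathbb R^N$ and no convex polynomial $q$ of degree at most two such that $h(v)=\min\{q(v,z):(v,z)\in Y\}$ for all $v$.*
- (ii) *The function $f(x)=\min_v\{h(v)+\frac12\|x-v\|^2\}$ satisfies Theorem 3.4(b) and has $L(f)=1$. Every representation of $f$ as in Theorem 3.4(a) has $\|A\|>1$.*
- (iii) *For $\varepsilon>0$, the function $f_\varepsilon=(h+\frac\varepsilon2\|\cdot\|^2)^*$ satisfies Theorem 3.4(b) and has at most 15 pieces. The least number of inequalities defining $Q$ in a representation of $f_\varepsilon$, with $A$ unrestricted, tends to infinity as $\varepsilon\downarrow0$.*

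*Proof* (i) Suppose that $Y$ and $q$ exist. Write $q=\frac12\|y\|^2+t$, where $y$ and $t$ are affine in $(v,z)$, and replace $Y$ by its image in the variables $(v,y,t)$. By Lemma 2.6,
$$h(v)=\tfrac12\|y(v)\|^2+t(v)$$
with $y$ and $t$ piecewise affine. Near the origin, $y=y(0)+y_1$ with $y_1$ PL. Comparing the coefficients of $s^2$ in $h(sv)$ for small $s>0$ gives $h=\frac12\|y_1\|^2$. This contradicts Lemma 3.6.

(ii) The functions $f=(h^*+\frac12\|\cdot\|^2)^*$ and $f_\varepsilon$ are conjugates of strongly convex conic PLQ functions. Hence they are differentiable, nonnegative, convex and conic PLQ. Their square roots are gauges of convex sets, so they satisfy (b). Also, $L(f)\le1$.

Suppose that $f=\frac12d_Q^2\circ A$ with $Q$ polyhedral and $\|A\|\le1$. By Remark 2.3, we may assume that $H_2$ is finite-dimensional. Replace $A$ by $(A,(I-A^*A)^{1/2})$ and $Q$ by $Q\times E$. Then $A$ is an isometry, and we may assume that $A=\iota$. It follows that
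$$f(x)=\min_v\{h_1(v)+\tfrac12\|x-v\|^2\},\qquad h_1(v)=\min\{\tfrac12\|z\|^2:(v,z)\in Q\}.$$
The function $h_1$ is closed and convex. Taking conjugates gives $h_1^*=h^*$, so $h_1=h$, contrary to (i). Finally, $L(f)<1$ is impossible, since Theorem 3.4 would then give a representation with $\|A\|=1$.

(iii) Put $g_\varepsilon=h+\frac\varepsilon2\|\cdot\|^2$. By (3.14), there is a linear map $B_\varepsilon$ such that the subgradients of $g_\varepsilon$ at $v$ are the vectors
$$B_\varepsilon v-4r\sum_{i\in I}t_ip_i,\qquad t_i\ge0,\quad\sum_{i\in I}t_i=\max_j(-v_j),$$
where $I$ is a nonempty set of indices attaining this maximum. Each of the 15 possible sets $I$ contributes one polyhedral cone to the graph of $\partial g_\varepsilon$. Hence $\nabla f_\varepsilon=(\partial g_\varepsilon)^{-1}$, and with it $f_\varepsilon$, has at most 15 pieces.

Suppose that, along a sequence $\varepsilon\downarrow0$, we have $f_\varepsilon=\frac12d_{Q_\varepsilon}^2\circ A_\varepsilon$ with $Q_\varepsilon$ defined by at most $m$ inequalities. By Remark 2.3, we may take $Q_\varepsilon\subset\mathbb R^m$. Since $f_\varepsilon(0)=0$, we have $0\in Q_\varepsilon$. By homogeneity, we may discard the inequalities that are inactive at $0$, so that $Q_\varepsilon$ is a cone. Proposition 2.2(iv) and conjugation give
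$$g_\varepsilon(v)=\min\{\tfrac12\|y\|^2:y\in Q_\varepsilon^\circ,\ A_\varepsilon^*y=v\}.$$

The cone $Q_\varepsilon^\circ$ has at most $m$ generators, so the number of inequalities needed to define it is bounded in terms of $m$. By Lemma 2.6, the minimizers $y_\varepsilon$ are piecewise affine with a bounded number of pieces. They vanish at $0$. They are also uniformly Lipschitz, because $(y_\varepsilon')^*y_\varepsilon'=\nabla^2g_\varepsilon$ at generic points.

A subsequence therefore converges locally uniformly to a map $y$ with $\frac12\|y\|^2=h$. On any segment, the maps $y_\varepsilon$ have a bounded number of breakpoints, which converge along a further subsequence. Hence $y$ is piecewise affine on that segment. This contradicts Lemma 3.6. $\square$

## 4 Application to the multiple-set split feasibility problem

The multiple-set split feasibility problem (MSSFP) [5] asks for a point

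$$x\in C_1\cap\dots\cap C_k\quad\text{with}\quad Ax\in Q_1\cap\dots\cap Q_l, \tag{4.1}$$

where $C_i\subset H_1$ and $Q_j\subset H_2$ are nonempty closed convex sets. Given positive weights $\alpha_i$ and $\beta_j$, its proximity function and the Lipschitz bound used in [4, Section 4] are

$$f(x)=\frac12\sum_i\alpha_id_{C_i}^2(x)+\frac12\sum_j\beta_jd_{Q_j}^2(Ax),\qquad L'=\sum_i\alpha_i+\|A\|^2\sum_j\beta_j. \tag{4.2}$$

We call the problem *polyhedral* if all its sets are polyhedra. In the next theorem $H_1$ is fixed, while $H_2$, the operator, the sets and the weights are free.

**Theorem 4.1** *A function $f:H_1\to[0,\infty)$ is the proximity function of a polyhedral MSSFP if and only if $f=f_0\circ P_W$, where $W\subset H_1$ is a finite-dimensional subspace and $f_0$ is a differentiable PLQ function on $W$ with a convex square root. In that case, the infimum of $L'$ over all polyhedral problems with proximity function $f$ equals $L(f)$.*

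*Already for $H_1=\mathbb R^3$, this infimum need not be attained, and the total number of inequalities required is unbounded over such functions with at most 15 pieces.*

*Proof* Given a polyhedral problem, use the product space construction of Pierra [22]:
$$\tilde Ax=\big((\sqrt{\alpha_i}\,x)_i,(\sqrt{\beta_j}\,Ax)_j\big),\qquad \tilde Q=\prod_i\sqrt{\alpha_i}\,C_i\times\prod_j\sqrt{\beta_j}\,Q_j.$$
Then $f=\frac12d_{\tilde Q}^2\circ\tilde A$ and $L(f)\le\|\tilde A\|^2\le L'$. The total number of inequalities is unchanged. By Remark 2.3, we may assume that $\tilde A$ has finite rank. Taking for $W$ the range of $\tilde A^*$ proves necessity. The same construction reduces the last two assertions to Theorem 3.7(ii) and (iii).

Conversely, let $\varepsilon>0$. Theorem 3.4 gives $f_0=\frac12d_Q^2\circ A_0$ with $Q$ polyhedral and $\|A_0\|^2\le L(f)+\varepsilon$. Take $A=A_0P_W$, $Q_1=Q$, $\beta_1=1$, $C_1=H_1$ and $\alpha_1=\varepsilon$. This problem has proximity function $f$, and $L'\le L(f)+2\varepsilon$. $\square$

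A gradient method does not see additive constants. For strictly convex functions, the condition on the square root then disappears.

**Theorem 4.2** *Let $\varphi:\mathbb R^n\to\mathbb R$ be differentiable and PLQ.*

- (i) *If $\varphi$ is strictly convex and $L'>L(\varphi)$, there are a polyhedron $Q$ and a linear map $A$ with $\|A\|^2=L'$ such that $\nabla\varphi=A^*(I-P_Q)A$.*
- (ii) *Without any convexity assumption, $\varphi$ is the difference of two functions of the form (1.2) with polyhedral target sets.*

*Proof* For (i), Lemma 2.5(ii) shows that Theorem 3.4 applies to $\varphi+\mu$ when $\mu$ is large.

For (ii), take $\alpha>L(\varphi)$, so that $\varphi+\frac\alpha2\|\cdot\|^2$ is strictly convex. For large $\mu$, Theorem 3.4 applies both to $\varphi+\frac\alpha2\|\cdot\|^2+\mu$ and to $\frac\alpha2\|\cdot\|^2+\mu$. $\square$

**Remark 4.3** Part (i) covers the Tikhonov regularization $\varphi=\varphi_0+\frac\alpha2\|\cdot\|^2$, with fixed $\alpha>0$, of every convex differentiable PLQ function $\varphi_0$. The gradient projection method $x_{j+1}=P_C(x_j-\lambda_j\nabla\varphi(x_j))$ is then, step for step, the CQ algorithm of a problem (1.1) with polyhedral $Q$. That problem need not be consistent.

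Finally, Theorem 3.3 gives a dilation result for piecewise affine gradients.

**Theorem 4.4** *Let $T:\mathbb R^n\to\mathbb R^n$ be piecewise affine and the gradient of a convex function. If $T$ has Lipschitz constant less than $1$, there is a polyhedron $Y\subset\mathbb R^n\times\mathbb R^N$ such that $T=\iota^*P_Y\iota$. For $n=3$, the conclusion can fail when $T$ is only nonexpansive.*

*Proof* Write $T=\nabla\varphi$ with $\varphi$ convex and PLQ. By Proposition 2.2, the function $\varphi^*-\frac12\|\cdot\|^2$ is strictly convex and PLQ. Theorem 3.3 gives
$$\varphi^*(v)+\mu=\min\{\tfrac12\|v\|^2+\tfrac12\|z\|^2:(v,z)\in Y\}.$$
Conjugating, we find $\varphi(x)-\mu=\max_{\zeta\in Y}\{\langle\iota x,\zeta\rangle-\frac12\|\zeta\|^2\}$. Proposition 2.2(iv) now yields $T=\iota^*P_Y\iota$.

For the last assertion, take $f$ from Theorem 3.7(ii). The map $T=I-\nabla f$ is the proximity operator of $h$, so it is a nonexpansive piecewise affine gradient of a convex function. If $T=\iota^*P_Y\iota$, then $f-\frac12d_Y^2\circ\iota$ is constant. As in the proof of Theorem 3.7(ii), $h(v)$ then differs by a constant from $\min\{\frac12\|z\|^2:(v,z)\in Y\}$. This contradicts Theorem 3.7(i). $\square$
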